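## SYMMETRIC DUALITY FOR ALL SUPPORT FUNCTION TERMS: A CHARACTERIZATION FOR RADIALLY CONVEX-CONCAVE KERNELS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study symmetric dual multiobjective programs over cones, in min-max form with fixed weights, whose objectives are kernels plus support functions. Among $C^1$ kernels $f$ that grow superlinearly and are strictly convex-concave along rays, we determine exactly those for which strong duality holds whatever the support functions. Convexity in $x$ may fail only where $\nabla_yf$ depends on $x$ through $f-x^T\nabla_xf$ alone, and symmetrically in $y$. In this class, a $C^2$ kernel whose mixed Hessian has rank at least two on a dense set must be convex-concave. In rank one there are coupled nonconvex kernels with strong duality for all terms.

**Keywords and phrases.** Symmetric duality, multiobjective, support function, minimax theorem, nonconvex programming.

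2020 Mathematics Subject Classification. Primary 90C46, 90C29, 90C47.

**1. Introduction.** Symmetric dual programs built from a kernel $f(x,y)$ were studied by Cottle [3] and by Dantzig, Eisenberg, and Cottle [5]. Stoer [14] obtained a dual pair from the minimax theorem, and Bazaraa and Goode [1] replaced orthants by cones. Chandra, Craven, and Mond [2] added square root terms, and Mond and Schechter [12] added support functions of compact convex sets. Yang, Wang, and Li [16] carried these terms to the multiobjective setting of Weir and Mond [15], assuming $\eta$-pseudoconvexity.

These works give sufficient conditions. We ask for the exact one: which kernels yield strong duality for *all* support function terms? With the first-order constraints of [16], weak duality for all terms already forces a scalar kernel to be convex-concave (Section 4(i)). We therefore use the min-max form of the programs, in which weak duality is automatic.

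Theorems 3.2 and 3.3 answer the question for superlinear $C^1$ kernels that are strictly convex-concave along rays through the origin. The condition involves the two objectives of [5], namely $f-x^T\nabla_xf$ and $f-y^T\nabla_yf$. It admits kernels covered neither by $\eta$-pseudoconvexity nor by Sion's theorem [13]. For analytic kernels of this class it becomes a global alternative (Theorem 3.4). For several such objectives satisfying an independence condition, the nonconvex kernels that work for all weights have a closed form (Theorem 3.5). For analytic kernels with a nonvanishing radial coupling, the hypothesis on rays is itself necessary (Theorem 3.6). Other kernels that violate this hypothesis are not classified here.

The closest converse results known to us use other perturbations. By a theorem of Crouzeix, a function that stays quasiconvex under all linear perturbations is convex; see [11]. Forgó and Joó [7] obtain necessary conditions for the minimax equality by perturbing with functions of both variables. Here the feasible cones are fixed and only the support terms vary. The nonconvex families that result resemble the two forms in Gorman's theory of two-stage budgeting [9].

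**2. Notation and preliminaries.** Let $P\subset R^n$ and $Q\subset R^m$ be closed convex pointed cones with nonempty interiors; in [16] they are the nonnegative orthants. Fix compact hyperplane sections $\Theta\subset P$ and $\Omega\subset Q$ meeting each ray once. A *subcone* is a nonzero closed convex cone in $P$ or $Q$. For a nonempty compact convex set $C$, put $s(x\mid C)=\max_{w\in C}w^Tx$.

A *kernel* is a real $C^1$ function on a neighborhood of $P\times Q$. The *mirror image* of a statement about $f$ is the same statement about $(y,x)\mapsto -f(x,y)$. A *saddle point* of $L$ is a pair $(\bar x,\bar y)$ with $L(\bar x,y)\le L(x,\bar y)$ for all admissible $x,y$.

We use Sard's theorem and three other standard results.

- (F1) A continuous convex-concave $L$ on a product of finite-dimensional closed convex sets has a saddle point if, for some $x_0,y_0$, we have $L(x,y_0)\to+\infty$ and $L(x_0,y)\to-\infty$ at infinity [6, Chapter VI].
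- (F2) A correspondence from a compact convex set in Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point [10].
- (F3) Suppose that a function and its gradient in a parameter are continuous, and that its minimizers stay locally in a compact set. Then a directional derivative of the minimum is the least of the corresponding derivatives at the minimizers [4].

**DEFINITION 2.1.** We consider the following properties of a kernel $f$.

- (H1) $f(x,y)/|x|\to+\infty$ as $|x|\to\infty$, locally uniformly in $y$, and the mirror image holds.
- (H2) $r\mapsto f(r\theta,y)$ is strictly convex on $[0,\infty)$ for all $\theta\in\Theta$ and $y\in Q$, and the mirror image holds.
- (S) For all $C$ and $D$, the function $f(x,y)+s(x\mid C)-s(y\mid D)$ has a saddle point on $P\times Q$.

**DEFINITION 2.2.** Put $\ell=f-x^T\nabla_xf$. A point $(x,y)$ is a *dent* if
$$f(x',y)<f(x,y)+(x'-x)^T\nabla_xf(x,y)\quad\text{for some }x'\in P. \tag{2.1}$$
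The kernel satisfies condition (A) if, for every dent $(x,y)$ in the interior of $P\times Q$, there is a neighborhood of $x$ in which
$$\ell(x',y)=\ell(x'',y)\ \Longrightarrow\ \nabla_yf(x',y)=\nabla_yf(x'',y). \tag{2.2}$$
Condition (B) is the mirror image of (A).

The dents form a relatively open set, which is empty exactly when $f$ is convex in $x$.

Assume (H1), and let $L=f+s(\cdot\mid C)-s(\cdot\mid D)$. A saddle point $(x,y)$ on a product of subcones satisfies
$$L(x,0)\le L(0,y), \tag{2.3}$$
which confines it to a bounded set. Also, $\inf_x\sup_yL$ and $\sup_y\inf_xL$ are attained, so a saddle point exists exactly when they are equal.

**LEMMA 2.3.** *If (H1) and (S) hold, then $L=f+w^Tx-z^Ty$ has a saddle point on $K\times K'$ for all $w,z$ and all subcones $K\subset P$, $K'\subset Q$.*

**PROOF.** The distance $d(x,K)$ is the support function of the intersection of the polar cone with the unit ball. Hence $L+jd(x,K)-jd(y,K')$ has a saddle point $(x_j,y_j)$ for each $j\ge1$. By (2.3),
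$$L(x_j,0)+jd(x_j,K)+jd(y_j,K')\le L(0,y_j).$$
Thus the sequence is bounded and its limit points lie in $K\times K'$. For $(x,y)\in K\times K'$ we have $L(x_j,y)\le L(x,y_j)$, and we pass to the limit. $\square$

For the rest of this section assume (H1) and (H2). We regard $(\theta,a)\in\Theta\times R$ as a ray with a price, and likewise $(\omega,b)\in\Omega\times R$. Put
$$p(\theta,a,y)=\min_{r\ge0}\{f(r\theta,y)+ar\},\qquad q(\omega,b,x)=\max_{\rho\ge0}\{f(x,\rho\omega)-b\rho\}. \tag{2.4}$$
The minimizer $r$ is unique and continuous in the data. We have $p=\ell(r\theta,y)\le f(0,y)$, with equality exactly when $r=0$. The function $p$ is nondecreasing in $a$, and strictly increasing while $p<f(0,y)$. It tends to $-\infty$ as $a\to-\infty$, uniformly in $\theta$.

For $c<f(0,y)$, the equation $p(\theta,a,y)=c$ has the unique solution
$$a=\alpha(\theta,c,y)=\max_{r>0}\frac{c-f(r\theta,y)}{r}. \tag{2.5}$$
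For the maximizing $r$, write $\xi(\theta,c,y)=r\theta$ and $G(\theta,c,y)=\nabla_yf(\xi,y)$. Every $x\ne0$ arises in this way, with $c=\ell(x,y)$. So for fixed $y$, the map $(\theta,c)\mapsto\xi$ is a homeomorphism from $\Theta\times(-\infty,f(0,y))$ onto $P\setminus\{0\}$. Stationarity and (F3) give
$$\alpha=-\theta^T\nabla_xf(\xi,y),\quad \nabla_\theta\alpha=-\nabla_xf(\xi,y),\quad \partial_c\alpha=\frac1r,\quad \nabla_y\alpha=-\frac Gr, \tag{2.6}$$
and also $\nabla_yp=\nabla_yf(r\theta,y)$.

The tangent plane of $f(\cdot,y)$ at $\xi$ is $x'\mapsto c+x'^T\nabla_xf(\xi,y)$. By (2.5) and (2.6), $(\xi,y)$ is therefore a dent exactly when
$$\alpha(\theta',c,y)>\alpha(\theta,c,y)+(\theta'-\theta)^T\nabla_\theta\alpha(\theta,c,y)\quad\text{for some }\theta'\in\Theta. \tag{2.7}$$
We then say that $\theta$ is a dent at $(c,y)$.

Call a nondegenerate segment in $\Theta$ a *trough* at $(c,y)$ if $\alpha(\cdot,c,y)$ lies strictly below its chord between the ends, and its slope at each end differs from that of the chord. This property depends only on the values of $\alpha$ on the segment. It persists under small changes of the ends and of $c$. Every point of a trough is a dent, since (2.7) holds with $\theta'$ one of the ends.

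**LEMMA 2.4.** *Every dent at $(c,y)$ is an end of a trough at $(c,y)$.*

**PROOF.** Take $\theta'$ as in (2.7), and put
$$\phi(\tau)=\alpha(\theta+\tau(\theta'-\theta),c,y),\qquad \nu(\tau)=\frac{\phi(\tau)-\phi(0)}{\tau}.$$
Then $\nu(0+)=\phi'(0)<\nu(1)$. Choose a regular value $\nu_0$ strictly between these numbers, and let $\tau_1$ be the first solution of $\nu=\nu_0$. We have $\nu<\nu_0$ on $(0,\tau_1)$ and $\phi'(\tau_1)=\nu_0+\tau_1\nu'(\tau_1)>\nu_0$. So $[0,\tau_1]$ parametrizes a trough. $\square$

The next lemma says that, along a segment of dents, priced rays that are equally good against one $y$ are equally good against every $y$.

**LEMMA 2.5.** *Assume also (A). Let $I\subset\Theta$ be a closed segment of dents at $(c_0,y_0)$, and put $a(\theta)=\alpha(\theta,c_0,y_0)$. Then, for every $y\in Q$, the number $p(\theta,a(\theta),y)$ does not depend on $\theta\in I$.*

**PROOF.** First note that $G(\cdot,c,y)$ is constant on any closed segment of dents at $(c,y)$. This follows from (A) if the segment is relatively interior to $\Theta$ and $y$ is interior to $Q$. The general case follows by approximation, since the set of dents is open.

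*Step 1: the conclusion holds for $y$ near $y_0$.* For $(c,y)$ near $(c_0,y_0)$, all points of $I$ are dents. Fix $\theta_0\in I$ and put $\beta(y)=p(\theta,a(\theta),y)$. On a convex neighborhood of $y_0$ in $Q$, independent of $\theta\in I$,
$$\nabla\beta(y)=G(\theta,\beta(y),y)=G(\theta_0,\beta(y),y).$$
By (2.6), $\alpha(\theta_0,\beta(y),y)$ has zero gradient there, so it equals $a(\theta_0)$. Hence $\beta(y)=p(\theta_0,a(\theta_0),y)$.

*Step 2: troughs persist.* Let $J$ be a trough at $(c_0,y_0)$. Let $Y$ be the set of $y\in Q$ for which some $c<f(0,y)$ gives $\alpha(\cdot,c,y)=a$ on $J$. At such $(c,y)$ the segment $J$ is again a trough, so $Y$ is open by Step 1.

Let $y$ be a limit of points of $Y$. By continuity, $p(\theta,a(\theta),y)$ has a single value $c$ on $J$, and
$$a(\theta)=-\theta^T\nabla_xf(r(\theta)\theta,y),$$
where $r(\theta)$ is the minimizer in (2.4). If $c=f(0,y)$, then every $r(\theta)$ is zero and $a$ is affine on $J$. This is impossible for a trough. So $Y$ is closed, and $Y=Q$.

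*Step 3.* By Lemma 2.4 and Step 2, for all $\theta\in I$ and $y\in Q$ we have $p(\theta,a(\theta),y)<f(0,y)$, and $\theta$ is a dent at $(p(\theta,a(\theta),y),y)$. Step 1 therefore applies at every $y$ where the conclusion holds. The set of such $y$ is nonempty, open and closed, so it is $Q$. $\square$

**3. Symmetric duality.** Let $f_1,\dots,f_k$ be kernels, and fix $\lambda>0$ with $\sum_i\lambda_i=1$. For compact convex sets $C_i\subset R^n$ and $D_i\subset R^m$, put
$$L_i(x,y)=f_i(x,y)+s(x\mid C_i)-s(y\mid D_i),\qquad L=\sum_i\lambda_iL_i,\qquad f=\sum_i\lambda_if_i .$$
The two programs are as follows.

Primal (VP),
$$\text{minimize }(L_1(x,y),\dots,L_k(x,y)) \tag{3.1}$$
subject to $(x,y)\in P\times Q$ and $L(x,y)=\max_{y'\in Q}L(x,y')$.

Dual (VD),
$$\text{maximize }(L_1(u,v),\dots,L_k(u,v)) \tag{3.2}$$
subject to $(u,v)\in P\times Q$ and $L(u,v)=\min_{u'\in P}L(u',v)$.

On orthants, the Kuhn–Tucker conditions for the maximum in (VP) are constraints (1)–(3) of [16], together with $y\ge0$ and $y^Tz_i=s(y\mid D_i)$. Under the generalized concavity assumed there, they are equivalent to our constraint.

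We say that *strong duality holds* if (VP) and (VD) have feasible points with equal objective vectors.

**THEOREM 3.1** (weak duality). *If $(x,y)$ is feasible for (VP) and $(u,v)$ for (VD), then $L(x,y)\ge L(u,v)$. Strong duality holds if and only if $L$ has a saddle point. Every saddle point is properly efficient for both programs.*

**PROOF.** We have $L(x,y)\ge L(x,v)\ge L(u,v)$. If the extreme terms are equal, then $(x,v)$ is a saddle point. Conversely, a saddle point is feasible for both programs and optimizes the weighted objective in each. As the weights are positive, it is properly efficient [8, Theorem 1]. $\square$

Since $\sum_i\lambda_is(\cdot\mid C_i)=s(\cdot\mid\sum_i\lambda_iC_i)$, strong duality for all $C_i,D_i$ is property (S) for $f$.

**THEOREM 3.2** (strong duality). *Let $f$ satisfy (H1), (H2), (A), and (B). Then, for all $C_i$ and $D_i$, the programs (VP) and (VD) have a common properly efficient solution.*

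**PROOF.** Write $L=f+g(x)-h(y)$, where $g,h$ are support functions. For subcones $K,K'$, put
$$\overline\mu(K,K')=\min_K\max_{K'}L,\qquad \underline\mu(K,K')=\max_{K'}\min_KL .$$

By (F1) and (H2), the function $f(r\theta,\rho\omega)+ar-b\rho$ has a unique saddle point $(r,\rho)\in R_+^2$. By (2.3) and uniqueness, it depends continuously on $(\theta,a,\omega,b)$. We call $(r\theta,\rho\omega)$ the *solution of the ray game*. Its value is
$$V(\theta,a;\omega,b)=\max_{\rho\ge0}\{p(\theta,a,\rho\omega)-b\rho\}=\min_{r\ge0}\{q(\omega,b,r\theta)+ar\}. \tag{3.3}$$

*Step 1: a fixed point.* Fix $K,K'$. Let
$$c(y)=\min_{\theta\in\Theta\cap K}p(\theta,g(\theta),y)=\min_{x\in K}\{f(x,y)+g(x)\},$$
and let $Z(y)$ be the set of minimizing $\theta$. Choose $M>\max_\Theta|g|$ so large that $p(\theta,-M,0)<c(0)$ for all $\theta$, and that the mirror conditions also hold.

Consider $(\theta,a,\omega,b)$ in $(\Theta\cap K)\times[-M,M]\times(\Omega\cap K')\times[-M,M]$, and let $(x,y)$ solve its ray game. Assign to it the product of
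$$\operatorname{conv}Z(y)\times\operatorname*{argmin}_{|a'|\le M}|p(\theta,a',y)-c(y)|$$
with the mirror image of this set. The argmin is an interval because $p$ is monotone in $a'$. The correspondence has closed graph, so (F2) gives a fixed point $(\theta^*,a^*,\omega^*,b^*)$. Let $(x^*,y^*)=(r^*\theta^*,\rho^*\omega^*)$ solve its ray game.

*Step 2: return to the true prices.* We show that $a^*$ can be chosen, without changing $(x^*,y^*)$, so that for some $\theta_1\in\Theta\cap K$,
$$p(\theta^*,a^*,y^*)=c(y^*),\qquad p(\theta^*,a^*,\cdot)=p(\theta_1,g(\theta_1),\cdot)\ \text{ on }Q. \tag{3.4}$$
Write $Z=Z(y^*)$ and $c=c(y^*)$.

Suppose that $\theta^*\in Z$. The price $g(\theta^*)$ gives $p=c$, and hence so does $a^*$. If the two prices differ, the minimizing radius is zero for both. We may thus replace $a^*$ by $g(\theta^*)$ and take $\theta_1=\theta^*$. This case always occurs when $K$ is a ray.

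Suppose that $\theta^*\notin Z$. Then $c<f(0,y^*)$. The function $\alpha=\alpha(\cdot,c,y^*)$ satisfies $\alpha\le g$ on $\Theta\cap K$, with equality exactly on $Z$. If $\theta\notin Z$ is a convex combination $\sum_jt_j\zeta_j$ of points of $Z$, then
$$\alpha(\theta)<g(\theta)\le\sum_jt_jg(\zeta_j)=\sum_jt_j\alpha(\zeta_j).$$
So (2.7) holds with $\theta'$ some $\zeta_j$, and $\theta$ is a dent.

Let $\theta_1$ be a point of $Z$ nearest to $\theta^*$. The segment $(\theta_1,\theta^*]$ lies in $(\operatorname{conv}Z)\setminus Z$, so it consists of dents. Lemma 2.5 and continuity give
$$p(\theta^*,\alpha(\theta^*),\cdot)=p(\theta_1,g(\theta_1),\cdot).$$
At $y=0$ the right side is at least $c(0)$, whence $\alpha(\theta^*)>-M$. Also $\alpha(\theta^*)<g(\theta^*)<M$. Therefore $a^*=\alpha(\theta^*)$, and (3.4) holds.

By (B), the mirror image of (3.4) holds as well, with some $\omega_1\in\Omega\cap K'$.

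*Step 3: comparison of values.* Put
$$t=V(\theta^*,a^*;\omega^*,b^*)=c(y^*)-b^*\rho^*.$$
By (3.3), $V$ depends on $(\omega,b)$ only through the function $q(\omega,b,\cdot)$. Thus, for all $\theta\in\Theta\cap K$,
$$V(\theta,g(\theta);\omega_1,h(\omega_1))=V(\theta,g(\theta);\omega^*,b^*)\ge p(\theta,g(\theta),y^*)-b^*\rho^*\ge t.$$
This inequality and its mirror image give
$$\underline\mu(R_+\theta_1,K')\le t\le\overline\mu(K,R_+\omega_1). \tag{3.5}$$

If $K$ is a ray, then $a^*=g(\theta^*)$. The mirror image of (3.4) then gives
$$\max_{K'}L(x^*,\cdot)=q(\omega^*,b^*,x^*)+a^*r^*=t,$$
and consequently
$$\overline\mu(K,K')\le t\le\overline\mu(K,R_+\omega_1)=\underline\mu(K,R_+\omega_1)\le\underline\mu(K,K').$$
So $\overline\mu=\underline\mu$ whenever $K$ is a ray and, by symmetry, whenever $K'$ is a ray.

Finally, apply (3.5) with $K=P$ and $K'=Q$:
$$\overline\mu(P,Q)\le\overline\mu(R_+\theta_1,Q)=\underline\mu(R_+\theta_1,Q)\le\overline\mu(P,R_+\omega_1)=\underline\mu(P,R_+\omega_1)\le\underline\mu(P,Q).$$
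Hence $L$ has a saddle point, and Theorem 3.1 applies. $\square$

**THEOREM 3.3** (necessity). *Let $f$ satisfy (H1) and (H2). If strong duality holds for all $C_i$ and $D_i$, then $f$ satisfies (A) and (B).*

**PROOF.** By symmetry it suffices to prove (A). Let $(\xi(\theta_0,c_0,y_0),y_0)$ be an interior dent, and let $[\theta_0,\theta_1]$ be a trough given by Lemma 2.4. For $(\theta,c)$ near $(\theta_0,c_0)$, the segment $[\theta,\theta_1]$ is a trough at $(c,y_0)$. It is enough to show that
$$G(\theta,c,y_0)=G(\theta_1,c,y_0), \tag{3.6}$$
since the right side does not involve $\theta$.

Let $K$ be the cone spanned by $\theta$ and $\theta_1$. Choose $w$ so that $\theta'\mapsto w^T\theta'$ is the chord of $\alpha(\cdot,c,y_0)$ on $[\theta,\theta_1]$. On this segment $p(\theta',w^T\theta',y_0)\ge c$, with equality only at the ends. So $f(x,y_0)+w^Tx$ has exactly two minimizers on $K$:
$$x_1=\xi(\theta,c,y_0),\qquad x_2=\xi(\theta_1,c,y_0).$$

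Let $G_1,G_2$ be the two sides of (3.6), and suppose that $d=G_1-G_2\ne0$. Put
$$F(x,y)=f(x,y)+w^Tx-\tfrac12(G_1+G_2)^Ty,\qquad t=F(x_1,y_0)=F(x_2,y_0).$$
Then $\nabla_yF(x_1,y_0)=d/2$ and $\nabla_yF(x_2,y_0)=-d/2$.

For small $\varepsilon>0$, the cone $K_\varepsilon$ spanned by $y_0\pm\varepsilon d$ lies in $Q$. By Lemma 2.3, $F$ has a saddle point $(x_\varepsilon,y_\varepsilon)$ on $K\times K_\varepsilon$. By (2.3), along some sequence $\varepsilon\to0$ these points converge to a saddle point $(\bar x,\bar y)$ on $K\times R_+y_0$. It satisfies
$$t\le F(\bar x,y_0)\le F(\bar x,\bar y)\le\min_{j=1,2}F(x_j,\bar y).$$

The strictly concave functions $\rho\mapsto F(x_j,\rho y_0)$ equal $t$ at $\rho=1$, where their derivatives are $\pm d^Ty_0/2$. For $\rho\ne1$, at least one of them is therefore below $t$. Hence $\bar y=y_0$ and $\bar x\in\{x_1,x_2\}$. Exchanging the indices if necessary, assume that $\bar x=x_1$.

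Now $y_0$ maximizes $F(x_1,\cdot)$ on its ray, so $d^Ty_0=0$. It follows that $F(x_2,\rho y_0)\le t$ for all $\rho\ge0$.

Write $y_\varepsilon=\rho_\varepsilon(y_0+\tau_\varepsilon d)$, where $|\tau_\varepsilon|\le\varepsilon$ and $\rho_\varepsilon\to1$. Near $(x_1,y_0)$ we have $d^T\nabla_yF>0$. For small $\varepsilon$ this forces $\tau_\varepsilon=\varepsilon$, and it gives
$$F(x_\varepsilon,y_\varepsilon)\ge F(x_\varepsilon,y_0+\varepsilon d)>F(x_\varepsilon,y_0)\ge t.$$
Near $(x_2,y_0)$ we have $d^T\nabla_yF<0$, so
$$F(x_\varepsilon,y_\varepsilon)\le F(x_2,y_\varepsilon)<F(x_2,\rho_\varepsilon y_0)\le t.$$
This contradiction proves (3.6). $\square$

Below, $\nabla_{xy}f$ is the $n\times m$ mixed Hessian, and "analytic" means real analytic near the cones concerned.

**THEOREM 3.4** (smooth kernels). *Let $f$ satisfy (H1) and (H2).*

(a) *If $f$ is $C^2$ and $\operatorname{rank}\nabla_{xy}f\ge2$ on a dense subset of $P\times Q$, then (S) holds if and only if $f$ is convex-concave. For analytic $f$, one point of rank at least two suffices.*

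(b) *If $f$ is analytic, then (S) holds if and only if the following statement and its mirror image are both true: either $f$ is convex in $x$, or there is a function $\Phi$ with*
$$\nabla_yf=\Phi(f-x^T\nabla_xf,\ y)\quad\text{on }P\times Q. \tag{3.7}$$

**PROOF.** Sufficiency follows from Theorem 3.2. Assume (S), and suppose that $f$ is not convex in $x$. The interior dents then form a nonempty open set.

We have $\nabla_x\ell=-(\nabla_{xx}f)x$. This vector is nonzero on a dense set, because $\ell$ is strictly monotone on rays. At an interior dent where it is nonzero, (A) makes each column of $\nabla_{xy}f$ normal to the level surface of $\ell(\cdot,y)$. By continuity,
$$\operatorname{rank}\big[\nabla_{xy}f,\ (\nabla_{xx}f)x\big]\le1 \tag{3.8}$$
at all interior dents. Together with the mirror argument, this proves (a).

If $f$ is analytic, then (3.8) extends to $P\times Q$. Fix $y$, and let $c<f(0,y)$ be a regular value of $\ell(\cdot,y)$ on $\operatorname{int}P$. Its level set is a smooth hypersurface. It is connected, being homeomorphic to the relative interior of $\Theta$. By (3.8), $\nabla_yf$ is constant on it. Thus $G(\theta,c,y)$ is independent of $\theta$ for almost all $c$, and by continuity for all $c$. This is (3.7). $\square$

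We now let the weights vary.

**THEOREM 3.5** (all weights). *Let $f_1,\dots,f_k$ be analytic and satisfy (H1) and (H2). Suppose that the vectors $(\nabla_{xx}f_i)x$ span a space of dimension at least two at some point of $P\times Q$, and likewise the vectors $(\nabla_{yy}f_i)y$. Then strong duality holds for all $\lambda$, $C_i$, $D_i$ if and only if the following statement and its mirror image are both true: either every $f_i$ is convex in $x$, or*
$$f_i(x,y)=\frac{\varphi_i(\sigma(y)x)}{\sigma(y)}+\psi_i(y),\qquad i=1,\dots,k, \tag{3.9}$$
*for analytic functions $\varphi_i,\psi_i$ and one analytic function $\sigma>0$.*

**PROOF.** Under (3.9), every weighted sum has the same form, with $\psi=\sum_i\lambda_i\psi_i$. It satisfies
$$\nabla_yf=\nabla\psi-(\ell-\psi)\nabla\log\sigma,$$
which is (3.7). Sufficiency follows from Theorem 3.4.

Conversely, assume strong duality for all data, and suppose that some $f_i$ is not convex in $x$. Then $\sum_i\lambda_if_i$ is not convex in $x$ for an open set of weights, and for these it satisfies (3.8) identically. The $2\times2$ minors in (3.8) are quadratic forms in $\lambda$, so they vanish for all $\lambda\in R^k$.

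Put $B_i=(\nabla_{xx}f_i)x$. After renumbering, there is an open set on which all $B_i$ are nonzero and $B_1,B_2$ are independent. On it, (3.8) for $f_i$ gives $\nabla_{xy}f_i=B_i\kappa_i^T$ with $\kappa_i(x,y)\in R^m$. Applied to $f_i+f_j$, it gives $\kappa_i=\kappa_j$ whenever $B_i,B_j$ are independent. Hence all the $\kappa_i$ equal one function $\kappa$.

Both $B_i$ and the columns of $B_i\kappa^T$ are gradients in $x$. Their curls vanish, so the $x$-gradient of each component of $\kappa$ is parallel to both $B_1$ and $B_2$. It is therefore zero. Consequently,
$$\big(x'^TB_1(x',y)\big)\,\nabla_{xy}f_i(x,y)=B_i(x,y)\,x'^T\nabla_{xy}f_1(x',y)$$
on an open set of triples $(x,x',y)$, and by analyticity for all triples. By (H2), each $y$ has an $x'$ with $x'^TB_1(x',y)\ne0$. Thus
$$\nabla_{xy}f_i=(\nabla_{xx}f_i)\,x\,\kappa(y)^T\quad\text{on }P\times Q, \tag{3.10}$$
with $\kappa$ analytic.

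Write $N=\nabla_xf_i$ and $E=x^T\nabla_x$, and let $\kappa^j$ be the components of $\kappa$. Then (3.10) reads $\partial_{y_j}N=\kappa^jEN$. Equality of mixed derivatives gives
$$(\partial_{y_l}\kappa^j-\partial_{y_j}\kappa^l)\,EN=0.$$
By (H2), $EN(\cdot,y)$ is never identically zero. As $Q$ is convex, $\kappa=\nabla\log\sigma$ for some $\sigma>0$ with $\sigma(0)=1$. By (3.10), $N(x/\sigma(y),y)$ does not depend on $y$. Integrating in $x$ yields (3.9) with $\varphi_i=f_i(\cdot,0)$. $\square$

For the next class of kernels, no convexity has to be assumed in advance.

**THEOREM 3.6** (necessity of the hypothesis on rays). *Let $f$ be analytic and satisfy (H1). Suppose that, for a dense set of $(\theta,\omega)\in\Theta\times\Omega$,*
$$\theta^T\nabla_{xy}f(r\theta,\rho\omega)\,\omega\ne0\quad\text{for all }r,\rho>0. \tag{3.11}$$
*Then (S) holds if and only if (H2) and the conditions of Theorem 3.4(b) hold.*

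**PROOF.** We need only derive (H2) from (S). Fix $(\theta,\omega)$ satisfying (3.11), and put $F(r,\rho)=f(r\theta,\rho\omega)$. By Lemma 2.3, $F+ar-b\rho$ has a nonempty compact set $T\times T'$ of saddle points for every $(a,b)$. Its value $W(a,b)$ is given by both formulas in (3.3). So $W$ is concave in $a$, convex in $b$, and continuous.

Fix $r_0,\rho_0>0$. For each $r\ge0$,
$$W(a,0)-ar_0\le\max_\rho F(r,\rho)+a(r-r_0).$$
Taking $r=0$ and $r=2r_0$ shows that the left side tends to $-\infty$ as $|a|\to\infty$. Similarly, $W(0,b)+b\rho_0\to+\infty$ as $|b|\to\infty$. By (F1), the concave-convex function $W-ar_0+b\rho_0$ has a saddle point $(a,b)$. At this point (F3) gives $r_0\in\operatorname{conv}T$ and $\rho_0\in\operatorname{conv}T'$.

In particular, $T$ contains some $r>0$, and $\partial_rF(r,\rho)=-a$ for all $\rho\in T'$. By (3.11), $T'=\{\rho_0\}$. Likewise $T=\{r_0\}$. So $F(\cdot,\rho_0)$ has a supporting line at every $r_0>0$, and is convex.

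By density, $r\mapsto f(r\theta,y)$ is convex for all $\theta$ and $y$. If it were affine on an interval, analyticity would make it affine throughout, contrary to (H1). The mirror argument completes the proof. $\square$

**4. Special cases.** In this section $P$ and $Q$ are the nonnegative orthants.

(i) *First-order programs.* Take $k=1$ in the programs of [16]. Given $x,u,v\ge0$, put $y=v$, $w=-\nabla_xf(u,v)$, $z=\nabla_yf(x,v)$, $C=\{w\}$, and $D=\{z\}$. Both points are then feasible, and weak duality reads
$$f(x,v)\ge f(u,v)+(x-u)^T\nabla_xf(u,v).$$
With the mirror argument, weak duality for all $C,D$ forces $f$ to be convex-concave. Thus $\eta$-pseudoconvexity, when required for all terms, admits no further kernels.

(ii) *Nonconvex kernels with strong duality.* Besides (3.9), equation (3.7) holds for every kernel $F(\gamma(x),y)$ in which $F$ is $C^1$ and strictly convex in its first variable, and $\gamma$ is positively homogeneous and positive off the origin. Indeed, $\ell=F-\gamma\,\partial_\gamma F$ then determines $\gamma$. No convexity of $\gamma$ is needed.

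For a concrete case, let
$$f_i(x,y)=(1+y_1)\,x^TA_ix-y^TH_iy,$$
with $A_i$ strictly copositive and $H_i$ positive definite. These kernels have the form (3.9) with $\sigma=1+y_1$, and they are concave in $y$. Theorem 3.2 gives strong duality for all weights and all terms.

If $k=1$ and $x^TAx=x_1^2+4x_1x_2+x_2^2$, then $f(\cdot,y)$ is not quasiconvex. After a suitable linear term is added, $(1,1)$ is stationary but not a minimizer, so $\eta$-pseudoconvexity fails for every $\eta$. The mixed Hessian has rank one for $x\ne0$, so the rank in Theorem 3.4(a) cannot be lowered.

(iii) *Bilinear coupling.* Let $f=\varphi(x)+x^TMy-\psi(y)$, where $\varphi,\psi$ are analytic and superlinear and $\operatorname{rank}M\ge2$. By Theorems 3.6 and 3.4, (S) holds exactly when $\varphi$ and $\psi$ are convex.

If $\varphi,\psi$ are strictly copositive quadratic forms, $M\ne0$ is enough. In that case (3.8) forces the Hessian of $\varphi$ to have rank one, and hence to be positive semidefinite. The same applies to $\psi$.

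(iv) *Hypothesis (H2) cannot be omitted from Theorem 3.3.* Let $n=m=1$, and put
$$\varphi(x)=(x-1)^2(x-3)^2,\qquad f(x,y)=(1+y)\varphi(x)-y^2.$$
Support terms are linear on the half-line. Replacing $\varphi$ by zero on $[1,3]$ gives a convex-concave kernel, which has a saddle point for all terms by (F1). If its first coordinate lies in $(1,3)$, then the linear term in $x$ vanishes, and that coordinate may be moved to $1$. The resulting point is a saddle point for the original kernel with the same terms, so (S) holds.

However, the inflection points of $\varphi$ are dents at which $\ell(\cdot,y)$ has a strict local extremum, while $\partial_yf$ is locally strictly monotone in $x$. So (A) fails.

## REFERENCES

[1] M. S. Bazaraa and J. J. Goode, *On symmetric duality in nonlinear programming*, Oper. Res. **21** (1973), 1–9.

[2] S. Chandra, B. D. Craven, and B. Mond, *Generalized concavity and duality with a square root term*, Optimization **16** (1985), 653–662.

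[3] R. W. Cottle, *Symmetric dual quadratic programs*, Quart. Appl. Math. **21** (1963), 237–243.

[4] J. M. Danskin, *The Theory of Max-Min and Its Application to Weapons Allocation Problems*, Springer, 1967.

[5] G. B. Dantzig, E. Eisenberg, and R. W. Cottle, *Symmetric dual nonlinear programs*, Pacific J. Math. **15** (1965), 809–812.

[6] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, 1976.

[7] F. Forgó and I. Joó, *Necessary conditions for maxmin = minmax*, Acta Math. Hungar. **77** (1997), 123–135.

[8] A. M. Geoffrion, *Proper efficiency and the theory of vector maximization*, J. Math. Anal. Appl. **22** (1968), 618–630.

[9] W. M. Gorman, *Separable utility and aggregation*, Econometrica **27** (1959), 469–481.

[10] S. Kakutani, *A generalization of Brouwer's fixed point theorem*, Duke Math. J. **8** (1941), 457–459.

[11] P. D. Khanh and M. Lassonde, *Linear perturbations of quasiconvex functions and convexity*, arXiv:1502.03897.

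[12] B. Mond and M. Schechter, *Nondifferentiable symmetric duality*, Bull. Austral. Math. Soc. **53** (1996), 177–188.

[13] M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.

[14] J. Stoer, *Duality in nonlinear programming and the minimax theorem*, Numer. Math. **5** (1963), 371–379.

[15] T. Weir and B. Mond, *Symmetric and self duality in multiple objective programming*, Asia-Pacific J. Oper. Res. **5** (1988), 124–133.

[16] X. Yang, S. Wang, and D. Li, *Symmetric duality for a class of multiobjective programming*, Int. J. Math. Math. Sci. **24** (2000), 617–625.
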